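# The Regularized Jacobi-type ADMM-Method: Exact Parameter Range, and $L^p$-Convergence ($p<2$) for Integral Functionals with Filtered Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgens and Kanzow proved that a regularized Jacobi-type ADMM converges weakly on separable convex problems in Hilbert spaces, and strongly in every strongly convex block. Keeping their method and their assumption that a KKT point exists, we strengthen this theorem in two ways. First, we give a condition on the proximal parameter that is necessary and sufficient for weak convergence for all convex objectives. It adds a boundary case to the known $3/4$-bound. Second, we consider integral functionals on $L^2$-spaces over a probability space, coupled by multiplication operators, finite-rank operators, and the conditional expectations of a finite filtration. For these problems, the primal and dual iterates converge strongly in $L^p$ for every $1\le p<2$, without strict convexity or uniqueness of the solution. A block converges in $L^2$ if its integrand grows at least quadratically, as it does under box constraints. An example with two scalar constraints shows that $L^2$-convergence can fail without such growth.

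## 1 Introduction

Let $\mathcal H_1,\dots,\mathcal H_N,\mathcal K$ be real Hilbert spaces. This paper concerns the problem

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b, \tag{1}$$

with $A_i\in\mathcal L(\mathcal H_i,\mathcal K)$, $b\in\mathcal K$, and proper, lower semi-continuous, convex functions $f_i:\mathcal H_i\to(-\infty,+\infty]$. A constraint $x_i\in\mathcal X_i$ is included by adding its indicator function to $f_i$. We write

$$\mathcal H:=\prod_i\mathcal H_i,\qquad f(x):=\sum_if_i(x_i),\qquad Ax:=\sum_iA_ix_i .$$

Börgens and Kanzow [7] solve (1) by a parallel alternating direction method of multipliers (ADMM) with a proximal parameter $\gamma>0$. Put

$$B:=\gamma I+\operatorname{diag}(A_1^*A_1,\dots,A_N^*A_N),\qquad P:=B-A^*A,\qquad R:=B-\tfrac34A^*A. \tag{2}$$

Their main result [7, Thm. 4.6] assumes that a KKT point exists and that $P$ is strongly monotone. It gives weak convergence of the iterates, rates for the residuals, convergence of the values $f_i(x_i^k)$, and strong convergence of the blocks for which $f_i$ is strongly convex.

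Strong convergence fails in general, both for the proximal-point method [6, 10] and for Douglas–Rachford splitting [8]. The usual sufficient conditions are uniform convexity or compactness [5], symmetry [2], and a solution set with nonempty interior [14]. Otherwise one changes the algorithm, as in [7, Sec. 5] or [16]. A linear program with box constraints in $L^2$ typically satisfies none of these conditions, and weak convergence leaves open whether its iterates oscillate forever.

We prove the following results for the unchanged method, assuming that a KKT point exists.

1. The iterates converge weakly for all convex objectives if and only if $\langle Rx\mid x\rangle>0$ for all $x\ne0$ (Theorem 4.2). The factor $3/4$ is known [3, 11]. Our addition is the case where $R$ is positive definite but not strongly monotone.
2. Under the same condition, suppose that the $f_i$ are integral functionals and that the $A_i$ are *filtered* in the sense of Definition 2.3. Then the whole primal-dual sequence converges strongly in $L^p$ for $1\le p<2$. Every block whose integrand grows at least quadratically converges strongly in $L^2$. This is our main result, Theorem 5.7.
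3. The restriction $p<2$ cannot be removed, even for $\mathcal K=\mathbb R^2$ (Proposition 5.8).

The class in the second result contains multistage stochastic programs on arbitrary probability spaces, and problems in $L^2(0,1)$ with pointwise constraints and finitely many integral constraints. To our knowledge, strong convergence was not known for this class. The closest result we are aware of is the norm convergence of alternating projections between a Hilbert lattice cone and a hyperplane, due to Bauschke and Borwein [4].

The proof builds on two older ideas. Visintin [18] showed that a weakly convergent sequence cannot oscillate around an extreme point. Moreau's argument [14] controls a Fejér monotone sequence in those directions in which the solution set extends to both sides. We show that any oscillation produces such directions, up to finitely many conditional moments, and we handle these moments by induction along the filtration.

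Section 2 collects definitions, and Section 3 recalls the method and related results. Weak and strong convergence are treated in Sections 4 and 5. Section 6 contains two applications, and Section 7 lists what remains open.

## 2 Definitions and Preliminaries

For standard facts on monotone operators we refer to [5]. A bounded self-adjoint operator $K$ is *positive definite* if $\langle Kx\mid x\rangle>0$ for $x\neq0$. It is *strongly monotone* if $\langle Kx\mid x\rangle\ge c\|x\|^2$ for some $c>0$. We write $\|x\|_K^2:=\langle Kx\mid x\rangle$, also when $K$ is indefinite.

For $w=(x,\mu)\in\mathcal H\times\mathcal K$, let

$$T_0(w):=\partial f(x)\times\{b\},\qquad Sw:=(A^*\mu,-Ax),\qquad T:=T_0+S. \tag{3}$$

The operator $T_0$ is maximal monotone, $S$ is skew-adjoint, and the zeros of $T$ are the *KKT points* of (1). The first lemma is standard.

**Lemma 2.1.** *Let $T_0$ be any maximal monotone operator. If $g^k\in T_0(u^k)$, $u^k\rightharpoonup u$, $g^k\rightharpoonup g$, and $\limsup\langle g^k\mid u^k\rangle\le\langle g\mid u\rangle$, then $g\in T_0(u)$.*

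*Proof.* For $g'\in T_0(u')$, we have $0\le\limsup\langle g^k-g'\mid u^k-u'\rangle\le\langle g-g'\mid u-u'\rangle$. Maximality gives the claim. □

Let $H$ be self-adjoint and strongly monotone. A sequence $\{w^k\}$ is *$H$-Fejér monotone* with respect to a set $Z$ if $\|w^k-z\|_H$ is nonincreasing for every $z\in Z$. We need the following version of Moreau's argument.

**Lemma 2.2.** *Let $\{w^k\}$ be $H$-Fejér monotone with respect to $Z$, and let $w^k\rightharpoonup w^\infty\in Z$. Then there are numbers $e_k\to0$ such that*

$$|\langle w^k-w^\infty\mid Hz\rangle|\le e_k\qquad\text{whenever } w^\infty+z\in Z\text{ and }w^\infty-z\in Z .$$

*Proof.* Put $u^k:=w^k-w^\infty$. Expand $\|u^l\mp z\|_H^2\le\|u^k\mp z\|_H^2$ for $l\ge k$, and let $l\to\infty$. This gives the estimate with $2e_k:=\|u^k\|_H^2-\lim_l\|u^l\|_H^2$. □

We next describe the spaces and operators used in Section 5. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with $\sigma$-algebras

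$$\{\emptyset,\Omega\}=\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_m=\mathcal F,$$

and let $\mathbb E_t$ be the conditional expectation given $\mathcal F_t$. A dot denotes the Euclidean scalar product, and $\|\cdot\|_p$ is the $L^p$-norm.

**Definition 2.3.** An *adapted space* is a product $\prod_{j=1}^dL^2(\mathcal F_{t_j})\subseteq L^2(\Omega;\mathbb R^d)$. We call $t_j$ the *level* of the $j$-th coordinate. An operator between adapted spaces is *filtered* if it is the sum of a bounded finite-rank operator and finitely many terms

$$z\mapsto U\,\mathbb E_t[Vz],$$

where $U,V$ are essentially bounded measurable matrix functions. Such a term has *level* $t$.

Euclidean spaces are adapted, since $L^2(\mathcal F_0)=\mathbb R$. Multiplication operators are filtered, since $\mathbb E_m=I$. The orthogonal projector $\operatorname{diag}(\mathbb E_{t_j})$ onto an adapted space is filtered as well. Moreover, $(U\mathbb E_tV)^*=V^T\mathbb E_tU^T$ and, for bounded $C$,

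$$\mathbb E_s\big[C\,\mathbb E_t z\big]=\begin{cases}\mathbb E_s[C]\,\mathbb E_tz,&s\ge t,\\ \mathbb E_s\big[\mathbb E_t[C]\,z\big],&s\le t.\end{cases} \tag{4}$$

Thus sums, products and adjoints of filtered operators are filtered, and a product of two terms has the smaller of their levels.

We will often use the following elementary facts. If a sequence is bounded in $L^2$ and tends to zero in $L^1$, then it tends to zero weakly in $L^2$ and strongly in $L^p$ for $1\le p<2$. Its image under a filtered operator also tends to zero in $L^1$.

## 3 Regularized Jacobi-type ADMM-Method

The following is Algorithm 3.1 of [7]. In finite dimensions, it was also analyzed in [9].

**Algorithm 3.1.**

(S.0) Fix $\beta,\gamma>0$ and $w^0=(x^0,\mu^0)\in\mathcal H\times\mathcal K$. Put $k:=0$.

(S.1) Compute, in parallel for $i=1,\dots,N$,

$$x_i^{k+1}:=\operatorname*{arg\,min}_{x_i}\Big\{f_i(x_i)+\langle\mu^k\mid A_ix_i\rangle+\frac\beta2\Big\|A_ix_i+\sum_{l\ne i}A_lx_l^k-b\Big\|^2+\frac{\beta\gamma}2\|x_i-x_i^k\|^2\Big\}.$$

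(S.2) Put $\mu^{k+1}:=\mu^k+\beta(Ax^{k+1}-b)$, increase $k$ by one, and return to (S.1).

The subproblems are strongly convex, so the iteration has the form $w^{k+1}=F(w^k)$ with a single-valued map $F$. Dividing $f$ and $\mu$ by $\beta$, we may and do assume $\beta=1$ in all proofs. The iteration is then characterized by

$$g^{k+1}:=-A^*\mu^{k+1}-P(x^{k+1}-x^k)\in\partial f(x^{k+1}),\qquad \mu^{k+1}-\mu^k=Ax^{k+1}-b. \tag{5}$$

In particular, the fixed points of $F$ are exactly the KKT points.

**Remark 3.2.** We compare the known conditions on $\gamma$.

(a) The assumption on the operator $Q$ in [7, Thm. 4.6] is equivalent to strong monotonicity of $P$. It implies strong monotonicity of $R=P+\frac14A^*A$.

(b) In finite dimensions, He, Ma and Yuan [11] established the factor $3/4$ and its optimality.

(c) If $\mathcal H$ is equipped with the norm $\|\cdot\|_B$, then Algorithm 3.1 is a Chambolle–Pock iteration with extrapolation parameter one. Banert, Upadhyaya and Giselsson [3] prove its weak convergence in Hilbert spaces for $\|AB^{-1}A^*\|<4/3$, that is, for strongly monotone $R$. See [17] for small extrapolation parameters.

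## 4 Convergence Analysis

Suppose that $R$ is positive semi-definite, and define

$$H:=\operatorname{diag}\big(B-\tfrac12A^*A,\ I\big).$$

This operator is strongly monotone because $B-\frac12A^*A=\frac23R+\frac13B$. The same kind of metric is used below the bound $4/3$ in [13, Prop. 4.2].

**Lemma 4.1.** *Perform one iteration from each of two points. Let $(\xi_0,\nu_0)$ be the difference of these points, $(\xi,\nu)$ the difference of their images, and $\eta$ the difference of the subgradients in (5). Then*

$$\|(\xi_0,\nu_0)\|_H^2-\|(\xi,\nu)\|_H^2=2\langle\eta\mid\xi\rangle+\|\xi_0-\xi\|_R^2+\tfrac14\|A(\xi_0+\xi)\|^2. \tag{6}$$

*In particular, $F$ is non-expansive with respect to $\|\cdot\|_H$.*

*Proof.* By (5), we have $\eta=P(\xi_0-\xi)-A^*\nu$ and $\nu-\nu_0=A\xi$. Hence

$$2\langle\eta\mid\xi\rangle=\|\xi_0\|_P^2-\|\xi\|_P^2-\|\xi_0-\xi\|_P^2+\|\nu_0\|^2-\|\nu\|^2-\|A\xi\|^2 .$$

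The left-hand side of (6) therefore equals

$$2\langle\eta\mid\xi\rangle+\|\xi_0-\xi\|_P^2+\tfrac12\|A\xi_0\|^2+\tfrac12\|A\xi\|^2 .$$

The parallelogram law gives (6). Finally, $\langle\eta\mid\xi\rangle\ge0$ by monotonicity of $\partial f$. □

By Remark 3.2 (a), the next result contains all statements of [7, Thm. 4.6].

**Theorem 4.2.** *Suppose that $R$ is positive definite and that (1) has a KKT point. Then the iterates of Algorithm 3.1 have the following properties.*

*(a) The sequence $\{w^k\}$ converges weakly to a KKT point $w^\infty=(x^\infty,\mu^\infty)$.*

*(b) $f_i(x_i^k)\to f_i(x_i^\infty)$ for every $i$. Hence $f(x^k)$ tends to the optimal value.*

*(c) If $f_i$ is strongly convex, then $\|x_i^k-x_i^\infty\|\to0$.*

*(d) If $R$ is strongly monotone, then $\|w^{k+1}-w^k\|^2$, $\|Ax^k-b\|^2$ and $\operatorname{dist}^2(0,T(w^k))$ are $o(1/k)$.*

*Conversely, if $R$ is not positive definite, then for $f=0$ and $b=0$ there is a starting point whose iterates do not converge weakly.*

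*Proof.* (a) Let $(x^*,\mu^*)$ be any KKT point and $g^*:=-A^*\mu^*$. By (6), the sequence is $H$-Fejér monotone with respect to the KKT points, and

$$\sum_{k\ge1}\Big(2\langle g^k-g^*\mid x^k-x^*\rangle+\|x^k-x^{k-1}\|_R^2+\tfrac14\|A(x^k+x^{k-1})-2b\|^2\Big)<\infty, \tag{7}$$

where all three terms are nonnegative. The differences $x^k-x^{k-1}$ are bounded, and $R^{1/2}$ has dense range. Thus $x^k-x^{k-1}\rightharpoonup0$. The identity

$$2(Ax^k-b)=\big(A(x^k+x^{k-1})-2b\big)+A(x^k-x^{k-1}) \tag{8}$$

then gives $Ax^k-b\rightharpoonup0$.

Let $w^k\rightharpoonup(\bar x,\bar\mu)$ along a subsequence. Then $A\bar x=b$, and $g^k\rightharpoonup\bar g:=-A^*\bar\mu$ along this subsequence. It follows that $\langle\bar g-g^*\mid\bar x-x^*\rangle=0$. Since $\langle g^k-g^*\mid x^k-x^*\rangle\to0$, we obtain $\langle g^k\mid x^k\rangle\to\langle\bar g\mid\bar x\rangle$. Lemma 2.1 yields $\bar g\in\partial f(\bar x)$. So every weak cluster point is a KKT point, and Fejér monotonicity implies weak convergence [5, Thm. 5.5].

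(b), (c) Put $g^\infty:=-A^*\mu^\infty$. Convexity and (7) give

$$0\le f_i(x_i^k)-f_i(x_i^\infty)-\langle g_i^\infty\mid x_i^k-x_i^\infty\rangle\le\langle g_i^k-g_i^\infty\mid x_i^k-x_i^\infty\rangle\to0 .$$

Together with (a), this proves (b). If $f_i$ is strongly convex, the last scalar product dominates a positive multiple of $\|x_i^k-x_i^\infty\|^2$, which proves (c).

(d) By (7) and (8), the numbers $\|w^{k+1}-w^k\|_H^2$ are summable. They are nonincreasing by Lemma 4.1, hence $o(1/k)$. The other two rates follow from (5), because

$$r^k:=\big(-P(x^k-x^{k-1}),\ b-Ax^k\big)\in T(w^k). \tag{9}$$

For the converse, take $f=0$, $b=0$ and $\mu^0=0$. The operator $L:=B^{-1}A^*A$ is self-adjoint for the scalar product induced by $B$. The iteration gives

$$x^1=(I-L)x^0,\qquad x^{k+1}=(I-L)(2x^k-x^{k-1}).$$

Thus $x^k=p_k(L)x^0$ with the polynomials $p_k(s)=\frac12(z_+^k+z_-^k)$, where $z_\pm$ are the roots of $z^2-2(1-s)z+1-s$.

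If $Rx^0=0$ for some $x^0\neq0$, then $Lx^0=\frac43x^0$. Hence $x^k=\frac12((-1)^k+3^{-k})x^0$, which has no weak limit.

In the remaining case, $R$ is not positive semi-definite, so the spectrum of $L$ contains some $s>4/3$. For this $s$, one root is less than $-1$ and the other lies in $(0,\frac12)$. Therefore the operators $p_k(L)$ are not uniformly bounded. By the uniform boundedness principle, $\{x^k\}$ is unbounded for some $x^0$. □

**Example 4.3.** Let $\mathcal H_1=\mathcal H_2=\mathcal K=L^2(0,1)$ and $(A_ix)(s)=s\,x(s)$ for $i=1,2$. The pointwise eigenvalues of $P$ are $\gamma\pm s^2$, and those of $R$ are $\gamma+s^2$ and $\gamma-s^2/2$. Thus [7] requires $\gamma>1$ and [3] requires $\gamma>1/2$. The exact range is $\gamma\ge1/2$.

## 5 Strong Convergence

We now turn to the following class of problems.

**Assumption 5.1.**

(a) $\mathcal H_i=L^2(\mathcal F_{t_i};\mathbb R^{n_i})$, the space $\mathcal K$ is adapted, and every $A_i$ is filtered.

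(b) $f_i(x_i)=\mathbb E\,\varphi_i(\cdot,x_i(\cdot))$, where $\varphi_i:\Omega\times\mathbb R^{n_i}\to(-\infty,+\infty]$ is a convex normal integrand with respect to $\mathcal F_{t_i}$. It has a minorant $c_i(\omega)\cdot\xi-\rho_i(\omega)$ with $c_i\in\mathcal H_i$ and $\rho_i\in L^1$.

Normal integrands are lower semi-continuous in $\xi$. By the interchange of minimization and integration [15, Thm. 14.60], for $x_i,g_i\in\mathcal H_i$ we have

$$g_i\in\partial f_i(x_i)\iff g_i(\omega)\in\partial\varphi_i(\omega,x_i(\omega))\ \text{ almost surely.} \tag{10}$$

### 5.1 A Criterion for Convergence in $L^1$

Let $\mathcal W\subseteq L^2(\Omega;\mathbb R^d)$ be an adapted space and $u^k\rightharpoonup0$ in $\mathcal W$. Consider the property

$$\big\|\mathbb E_t[\xi\cdot u^k]\big\|_1\to0\qquad\text{for all }\xi\in L^2(\Omega;\mathbb R^d). \tag{C$_t$}$$

Property $(\mathrm C_0)$ is weak convergence, while $(\mathrm C_m)$ implies $\|u^k\|_1\to0$. We will pass from one to the other by induction.

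For $1\le t\le m$, let $\Pi_t$ be the projection that sets all coordinates of level less than $t$ to zero. Then $\theta\Pi_t$ maps $\mathcal W$ into itself for every $\theta\in L^\infty(\mathcal F_t)$. For $a\in L^1(\mathcal F_t;\mathbb R^q)$ with any finite $q$, define

$$\Theta_t(a):=\{\theta\in L^\infty(\mathcal F_t)\ :\ |\theta|\le1,\ \mathbb E_{t-1}[\theta a]=0\}.$$

**Lemma 5.2.** *Let $K:\mathcal W\to\mathcal W$ be filtered and $1\le t\le m$. There is a bounded operator $K_t$ on $\mathcal W$ with the following properties.*

*(a) $K_t=\Pi_tK_t\Pi_t$, and $K_t$ commutes with $\theta\Pi_t$ for all $\theta\in L^\infty(\mathcal F_t)$. If $K$ is skew-adjoint, so is $K_t$.*

*(b) If $\{u^k\}$ satisfies $(\mathrm C_{t-1})$, then $\|(K-K_t)u^k\|_1\to0$.*

*(c) For each $v\in\Pi_t\mathcal W$, there is an $a$ such that $K(\theta v)=\theta K_tv$ for all $\theta\in\Theta_t(a)$.*

*Proof.* Let $J$ be the orthogonal projector onto $\mathcal W$, and identify $K$ with the filtered operator $JKJ$ on $L^2(\Omega;\mathbb R^d)$. Let $\mathcal I$ consist of all sums of a finite-rank operator and finitely many terms of level less than $t$. By (4), $\mathcal I$ is a two-sided ideal in the algebra of filtered operators, and it is closed under adjoints.

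Let $K_\ge$ be the sum of the terms of level at least $t$ in a representation of $K$. Put $J_t:=J\Pi_t$ and $K_t:=J_tK_\ge J_t$. Since $J-J_t$ and $K-K_\ge$ belong to $\mathcal I$, so does $K-K_t$. Both $J_t$ and $K_\ge$ commute with multiplication by $\theta\in L^\infty(\mathcal F_t)$. If $K$ is skew-adjoint, we replace $K_t$ by $\frac12(K_t-K_t^*)$, which preserves these properties. This proves (a).

Now write

$$(K-K_t)z=\sum_j\langle\xi_j\mid z\rangle\eta_j+\sum_lU_l\mathbb E_{s_l}[V_lz],\qquad s_l\le t-1 .$$

Conditional expectations are contractions in $L^1$, so (b) follows. For (c), let $V$ be the matrix formed by the rows $\xi_j^T$ and the rows of all $V_l$, and put $a:=\mathbb E_t[Vv]$. For $\theta\in\Theta_t(a)$, we have $\mathbb E_{t-1}[V\theta v]=0$, and hence $(K-K_t)(\theta v)=0$. □

The next lemma shows that it suffices to test with functions from $\Theta_t(a)$.

**Lemma 5.3.** *Let $\{u^k\}$ satisfy $(\mathrm C_{t-1})$, and let $\xi\in L^2(\Omega;\mathbb R^d)$ and $a\in L^1(\mathcal F_t;\mathbb R^q)$. If*

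$$\sup_{\theta\in\Theta_t(a)}|\langle\theta\xi\mid u^k\rangle|\to0,$$

*then $Y_k:=\mathbb E_t[\xi\cdot u^k]$ tends to zero in $L^1$.*

*Proof.* Put $\zeta:=a/(1+|a|)$ and $\Gamma:=\mathbb E_{t-1}[a\zeta^T]$. This random matrix is symmetric and positive semi-definite. Its pseudoinverse $\Gamma^\dagger$ and the projector $\Delta:=I-\Gamma\Gamma^\dagger$ are $\mathcal F_{t-1}$-measurable. Since

$$\mathbb E_{t-1}\big[|\Delta a|^2/(1+|a|)\big]=\operatorname{tr}(\Delta\Gamma\Delta)=0,$$

we have $\Delta a=0$ almost surely. Fix $M>0$ and define

$$G:=\{\|\Gamma^\dagger\|\,\mathbb E_{t-1}|a|\le M\},\qquad\sigma_k:=\operatorname{sign}Y_k,\qquad c_k:=\Gamma^\dagger\mathbb E_{t-1}[\sigma_ka].$$

Then $|c_k|\le M$ on $G$. The function $\theta_k:=1_G(\sigma_k-c_k\cdot\zeta)/(1+M)$ belongs to $\Theta_t(a)$, because

$$(1+M)\,\mathbb E_{t-1}[\theta_ka]=1_G\,\Delta\,\mathbb E_{t-1}[\sigma_ka]=0 .$$

Consequently,

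$$\mathbb E[1_G|Y_k|]\le(1+M)\,|\langle\theta_k\xi\mid u^k\rangle|+M\,\big\|\mathbb E_{t-1}[\zeta\,(\xi\cdot u^k)]\big\|_1 .$$

The first term tends to zero by assumption, and the second by $(\mathrm C_{t-1})$. Hence

$$\limsup_k\|Y_k\|_1\le\|1_{\Omega\setminus G}\,\xi\|_2\,\sup_k\|u^k\|_2 .$$

The right-hand side tends to zero as $M\to\infty$. □

We call $v$ a *$t$-cut limit* of $\{u^k\}$ if there are sets $E_k\in\mathcal F_t$ such that $1_{E_k}\Pi_tu^k\rightharpoonup v$ along a subsequence. These limits record the oscillations of the sequence at level $t$.

**Lemma 5.4.** *Let $u^k\rightharpoonup0$ in $\mathcal W$. Suppose that, whenever $(\mathrm C_{t-1})$ holds and $v$ is a $t$-cut limit, there is an $a$ with $\theta v=0$ for all $\theta\in\Theta_t(a)$. Then $\|u^k\|_1\to0$.*

*Proof.* We show that $(\mathrm C_{t-1})$ implies $(\mathrm C_t)$. By density, it suffices to consider bounded $\xi$. The coordinates of $u^k$ of level less than $t$ tend to zero in $L^1$ by $(\mathrm C_{t-1})$, so we may also assume $\xi=\Pi_t\xi$.

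Put $Y_k:=\mathbb E_t[\xi\cdot u^k]$ and $E_k:=\{Y_k>0\}$. Every subsequence has a further subsequence along which $1_{E_k}\Pi_tu^k$ converges weakly to some $v$. Along it,

$$\|Y_k\|_1=2\,\mathbb E[1_{E_k}Y_k]-\mathbb EY_k\to2\langle\xi\mid v\rangle .$$

It remains to prove $\langle\xi\mid v\rangle=0$.

Choose $a$ as in the hypothesis, and put $E:=\{\mathbb E_t|v|^2>0\}\in\mathcal F_t$. Then $v$ vanishes outside $E$, and every $\theta\in\Theta_t(a)$ vanishes on $E$. Lemma 5.3, applied to $1_E\xi$, gives $\|1_EY_k\|_1\to0$. Therefore

$$\langle\xi\mid v\rangle=\langle1_E\xi\mid v\rangle=\lim\mathbb E[1_E1_{E_k}Y_k]=0 . \qquad\square$$

A first consequence will be used for the boundary case of Theorem 4.2.

**Corollary 5.5.** *Let $K:\mathcal W\to\mathcal W$ be filtered and injective. If $u^k\rightharpoonup0$ and $\|Ku^k\|_1\to0$, then $\|u^k\|_1\to0$.*

*Proof.* Assume $(\mathrm C_{t-1})$, and let $v$ be a $t$-cut limit. By Lemma 5.2, $K_t(1_{E_k}\Pi_tu^k)=1_{E_k}K_tu^k$ tends to zero in $L^1$. Thus $K_tv=0$. With $a$ from Lemma 5.2 (c), we get $K(\theta v)=0$, and hence $\theta v=0$, for all $\theta\in\Theta_t(a)$. Now Lemma 5.4 applies. □

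### 5.2 The Main Result

We call a set-valued operator on $\mathcal W$ *local* if, for any two pairs $(u,g)$ and $(u',g')$ in its graph and any $\Lambda=1_E\Pi_t$ with $1\le t\le m$ and $E\in\mathcal F_t$, the pair

$$\big(\Lambda u+(I-\Lambda)u',\ \Lambda g+(I-\Lambda)g'\big)$$

also lies in the graph. Under Assumption 5.1, the operator $T_0$ from (3) is local by (10). The following proposition does not depend on a particular algorithm.

**Proposition 5.6.** *On an adapted space, let $T_0$ be maximal monotone and local. Let $S$ be filtered and skew-adjoint, and let $H$ be filtered, self-adjoint and strongly monotone. Let $\{w^k\}$ be $H$-Fejér monotone with respect to the zeros of $T_0+S$ and converge weakly to such a zero $w^\infty$. Suppose that there is a bounded sequence $r^k\in(T_0+S)(w^k)$ with*

$$\|r^k\|_1\to0,\qquad\langle r^k\mid w^k-w^\infty\rangle\to0 .$$

*Then $\|w^k-w^\infty\|_1\to0$.*

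*Proof.* Replacing $T_0$ by the local operator $T_0(w^\infty+\cdot)+Sw^\infty$, we may assume that $w^\infty=0$ and $0\in T_0(0)$. Write $u^k$ for the translated iterates, and put $s^k:=r^k-Su^k\in T_0(u^k)$. Since $S$ is skew-adjoint, $\langle s^k\mid u^k\rangle\to0$.

We verify the hypothesis of Lemma 5.4. Assume $(\mathrm C_{t-1})$, and let $\Lambda_k:=1_{E_k}\Pi_t$ with $E_k\in\mathcal F_t$ satisfy $\Lambda_ku^k\rightharpoonup v$ along a subsequence. All limits below are taken along it. Let $S_t,H_t$ be given by Lemma 5.2, and let $Z_t$ be the zero set of $T_0+S_t$. This operator is maximal monotone, so $Z_t$ is closed and convex.

*Step 1: $v$ and $-v$ belong to $Z_t$.* By locality, both $(\Lambda_ku^k,\Lambda_ks^k)$ and $((I-\Lambda_k)u^k,(I-\Lambda_k)s^k)$ lie in the graph of $T_0$. The operator $\Lambda_k$ is an orthogonal projection, so monotonicity gives

$$0\le\langle\Lambda_ks^k\mid\Lambda_ku^k\rangle\le\langle s^k\mid u^k\rangle\to0 .$$

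Furthermore,

$$\Lambda_ks^k+S_t\Lambda_ku^k=\Lambda_k\big(r^k-(S-S_t)u^k\big).$$

The right-hand side is bounded in $L^2$ and tends to zero in $L^1$ by Lemma 5.2 (b). Hence $\Lambda_ks^k\rightharpoonup-S_tv$. Since $\langle S_tv\mid v\rangle=0$, Lemma 2.1 shows that $v\in Z_t$. Replacing the sets $E_k$ by their complements replaces $v$ by $-v$, because $\Pi_tu^k\rightharpoonup0$. Thus $-v\in Z_t$.

*Step 2: $\theta v\in Z_t$ for all $\theta\in L^\infty(\mathcal F_t)$ with $|\theta|\le1$.* If $\theta$ takes only the values $\pm1$, this follows from Step 1, locality, and Lemma 5.2 (a). A general $\theta$ is a uniform limit of convex combinations of such functions.

*Step 3: Use of Fejér monotonicity.* Apply Lemma 5.2 (c) to $S$ and to $H$, and stack the two resulting vectors into one vector $a$. For $\theta\in\Theta_t(a)$, we then have

$$S(\theta v)=S_t(\theta v),\qquad H(\theta v)=\theta H_tv .$$

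By Step 2, both $\theta v$ and $-\theta v$ are therefore zeros of $T_0+S$. Lemma 2.2 yields

$$\sup_{\theta\in\Theta_t(a)}|\langle\theta H_tv\mid u^k\rangle|\le e_k\to0 .$$

By Lemma 5.3, $Y_k:=\mathbb E_t[(H_tv)\cdot u^k]$ tends to zero in $L^1$. Since $H_tv=\Pi_tH_tv$, every $\theta\in\Theta_t(a)$ satisfies

$$\|\theta v\|_H^2=\langle\theta^2H_tv\mid v\rangle=\lim\langle\theta^2H_tv\mid\Lambda_ku^k\rangle=\lim\mathbb E[\theta^21_{E_k}Y_k]=0 .$$

Thus $\theta v=0$, and Lemma 5.4 completes the proof. □

**Theorem 5.7.** *Suppose that Assumption 5.1 holds, that $R$ is positive definite, and that (1) has a KKT point. Let $w^\infty$ be the weak limit of the iterates of Algorithm 3.1. Then:*

*(a) For every $1\le p<2$,*

$$\|x^k-x^\infty\|_p\to0\qquad\text{and}\qquad\|\mu^k-\mu^\infty\|_p\to0 .$$

*(b) If, for some $i$, there are $c>0$ and $\rho\in L^1$ such that*

$$\varphi_i(\omega,\xi)\ge c|\xi|^2-\rho(\omega)\quad\text{for all }\xi\text{ and almost all }\omega, \tag{11}$$

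*then $x_i^k\to x_i^\infty$ strongly in $\mathcal H_i$.*

*Proof.* (a) The operators $P,R,H,S$ are filtered. By the proof of Theorem 4.2, we have $x^k-x^{k-1}\rightharpoonup0$ and $\|R(x^k-x^{k-1})\|_2\to0$. Corollary 5.5 gives $\|x^k-x^{k-1}\|_1\to0$. By (7) and (8), the bounded residuals $r^k$ from (9) therefore tend to zero in $L^1$.

Moreover, $r^k=(g^k-g^\infty,0)+S(w^k-w^\infty)$. Hence (7) implies

$$\langle r^k\mid w^k-w^\infty\rangle=\langle g^k-g^\infty\mid x^k-x^\infty\rangle\to0 .$$

Proposition 5.6 yields convergence in $L^1$. Boundedness in $L^2$ then gives convergence in $L^p$ for $p<2$.

(b) By (a), every subsequence of $\{x_i^k\}$ has a further subsequence that converges almost surely to $x_i^\infty$. The integrand $\varphi_i(\omega,\xi)-c|\xi|^2+\rho(\omega)$ is nonnegative and lower semi-continuous in $\xi$. Along this subsequence, Fatou's lemma gives

$$f_i(x_i^\infty)-c\|x_i^\infty\|_2^2\le\liminf\big(f_i(x_i^k)-c\|x_i^k\|_2^2\big).$$

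By Theorem 4.2 (b), it follows that $\limsup\|x_i^k\|_2\le\|x_i^\infty\|_2$. Together with weak convergence, this gives strong convergence along the subsequence, and hence of the whole sequence. □

### 5.3 Sharpness

Some structural assumption is needed in Theorem 5.7. For $A=0$, Algorithm 3.1 is the proximal-point method, which need not converge in norm [6, 10]. Transfer such an example to the closed span of the Rademacher functions. The $L^1$- and $L^2$-norms are equivalent there by Khintchine's inequality, so the iterates do not converge in $L^1$.

We now show that (11) cannot be omitted. As in the examples of Baillon [1] and Hundal [12], the orbit is led along an orthonormal sequence with little loss of norm. Here two scalar constraints suffice to steer it.

**Proposition 5.8.** *Let $\beta,\gamma>0$. There are $q\in L^\infty(0,1)$ with $q>0$ a.e., $a\in L^2((0,1);\mathbb R^2)$, and a differentiable convex function $\psi$ on $\mathbb R^2$ with the following properties. The problem*

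$$\min_{x\in L^2(0,1),\ y\in\mathbb R^2}\ \int_0^1qx^2+\psi(y)\quad\text{s.t.}\quad\int_0^1ax-y=0$$

*satisfies Assumption 5.1, the operator $P$ is strongly monotone, and $0$ is the only KKT point. Nevertheless, $\|x^k\|_2\not\to0$ for some starting point.*

*Proof.* Let $\chi_n$ be the $L^2$-normalized indicator function of $I_n:=(2^{-n},2^{1-n})$. Fix angles $0<\vartheta_1<\vartheta_2<\dots<\pi/2$. Put

$$d(\alpha):=(\cos\alpha,\sin\alpha),\qquad\ell_\alpha(y):=y_1\sin\alpha-y_2\cos\alpha,$$

so that $\ell_\alpha(d(\alpha'))=\sin(\alpha-\alpha')$. The data will have the form

$$a=\sum_n\varepsilon_nd(\vartheta_n)\chi_n,\qquad q=\sum_nq_n1_{I_n},\qquad\psi=\sum_l\delta_l\max\{\ell_{\alpha_l},0\}^2 .$$

All coefficients are initially zero, and we make them positive one at a time. The $s$-th coefficient chosen is at most $2^{-s-1}\gamma$. Hence the series converge and $\|a\|_2\le\gamma/2$. It follows that $P$ is always strongly monotone and that $\|\cdot\|_H\le C\|\cdot\|$ with a fixed $C$.

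The subproblems are smooth and uniformly strongly convex. Therefore $F$ depends continuously on the summable coefficient sequences, uniformly on bounded sets. We maintain an index $K$ and a KKT point $\bar w$ of the current problem such that

$$\|\bar w\|_H>1,\qquad\|w^K-\bar w\|_H<\tfrac12 . \tag{12}$$

We also choose the $s$-th coefficient so small that each of $w^1,\dots,w^K$ changes by less than $2^{-s}/(4C)$, where $K$ is the current index.

At the beginning of stage $n$, the following holds:

- $\varepsilon_1,\dots,\varepsilon_n$ and $q_1,\dots,q_{n-1}$ have been chosen;
- all angles occurring in $\psi$ lie in $(0,\vartheta_n]$;
- $\bar w$ is a positive multiple of $(\chi_n,\varepsilon_nd(\vartheta_n),0)$.

For $n=1$, choose $\varepsilon_1$, take such a point $\bar w$ with $\|\bar w\|_H=2$, and put $w^0:=\bar w$ and $K:=0$.

*Opening a new direction.* Choose $\varepsilon_{n+1}>0$ so small that (12) is preserved. The iterates now stay in the finite-dimensional space $\operatorname{span}\{\chi_1,\dots,\chi_{n+1}\}\times\mathbb R^2\times\mathbb R^2$. The optimal value is zero, so the KKT points in this space are the triples $(x,y,0)$ with

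$$x\in\operatorname{span}\{\chi_n,\chi_{n+1}\},\qquad y=\int_0^1ax,\qquad\psi(y)=0 .$$

Here $x$ is determined linearly by $y$. For $\alpha\in[\vartheta_n,\vartheta_{n+1}]$, let $z(\alpha)$ be the triple of $H$-norm one whose $y$-component is a positive multiple of $d(\alpha)$. This is a smooth arc on the unit sphere. A sufficiently fine partition $\vartheta_n=\tau_0<\dots<\tau_M=\vartheta_{n+1}$ therefore satisfies

$$\|\bar w\|_H\prod_{l=1}^M\langle z(\tau_{l-1})\mid Hz(\tau_l)\rangle>1, \tag{13}$$

with all factors in $(0,1]$.

*Moving along the arc.* Suppose that $\bar w=\rho z(\tau_{l-1})$ with $\rho>0$. Add $\delta\max\{\ell_{\tau_l},0\}^2$ to $\psi$, and denote the new iteration map by $F_\delta$. By Lemma 4.1, the points $F_\delta^j\bar w$ have $H$-norm at most $\rho$. Their increments are bounded by $\|F_\delta\bar w-\bar w\|_H$, which tends to zero with $\delta$.

Along this orbit, $\ell_{\tau_l}(y)$ starts at a fixed positive value and has a nonpositive limit by Theorem 4.2. Hence there are indices $j(\delta)\ge1$ at which its value tends to zero as $\delta\to0$. Along a suitable sequence $\delta\to0$, the points $F_\delta^{j(\delta)}\bar w$ converge to a fixed point $\hat w$ of $F$ with $\ell_{\tau_l}(\hat y)=0$. Thus $\hat w=\hat\rho z(\tau_l)$ for some $\hat\rho\in\mathbb R$.

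Every point $\lambda z(\tau_l)$ with $\lambda\ge0$ is fixed by $F_\delta$. Letting $\lambda\to\infty$ in the Fejér inequality shows that $\langle F_\delta^j\bar w\mid Hz(\tau_l)\rangle$ is nondecreasing in $j$. Consequently,

$$\hat\rho\ge\rho\,\langle z(\tau_{l-1})\mid Hz(\tau_l)\rangle .$$

For small $\delta$ in the chosen sequence, non-expansiveness and (12) give

$$\|F_\delta^{K+j(\delta)}w^0-\hat w\|_H\le\|F_\delta^Kw^0-\bar w\|_H+\|F_\delta^{j(\delta)}\bar w-\hat w\|_H<\tfrac12 .$$

Fix such a $\delta$, and replace $(K,\bar w)$ by $(K+j(\delta),\hat w)$. By (13), property (12) is preserved for $l=1,\dots,M$.

*Closing the old direction.* After these $M$ steps, the $x$-component of $\bar w$ is a multiple of $\chi_{n+1}$. So $\bar w$ remains a KKT point when $q_n$ becomes positive, and a small $q_n>0$ preserves (12). This completes stage $n$.

For the limiting data, (12) and the bound on all later changes give $\|w^K\|\ge1/(4C)$ for infinitely many $K$. Since $q>0$ a.e. and $\nabla\psi(0)=0$, the only KKT point is $0$. The finite-dimensional components $y^k$ and $\mu^k$ tend to zero by Theorem 4.2. Hence $\|x^k\|_2\not\to0$. □

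## 6 Applications

In both applications we assume that $R$ is positive definite and that a KKT point exists.

### 6.1 Multistage Stochastic Programs

Consider decisions $x_t\in L^2(\mathcal F_t;\mathbb R^{n_t})$ and the problem

$$\min\ \mathbb E\sum_{t=0}^m\varphi_t(\cdot,x_t)\quad\text{s.t.}\quad\sum_{s\le t}C_{ts}x_s=b_t\ \text{ a.s.}\quad(t=0,\dots,m).$$

Here the matrices $C_{ts}$ are bounded and $\mathcal F_t$-measurable, $b_t\in L^2(\mathcal F_t)$, and the $\varphi_t$ are as in Assumption 5.1. Take the stages as blocks. The coupling is filtered, and it remains so if expectation or conditional expectation constraints with bounded coefficients are added. By Theorem 5.7, the decisions and the multipliers converge in $L^p$ for $p<2$, and thus in probability.

If the costs are linear with $L^2$-coefficients and the decisions are subject to bounds $l_t\le x_t\le u_t$ with $l_t,u_t\in L^2(\mathcal F_t)$, then (11) holds. In this case the decisions converge in $L^2$.

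### 6.2 Minimum-Fuel Control

Steering the system $\dot z=Cz+\sum_ih_iu_i$ between two given states with bounded controls and minimal fuel leads to

$$\min\ \sum_{i=1}^N\int_0^1|u_i|\quad\text{s.t.}\quad\sum_{i=1}^N\int_0^1e^{(1-s)C}h_iu_i(s)\,ds=b,\qquad|u_i|\le1 .$$

The operators $A_i$ have finite rank, and (11) holds. Therefore the controls generated by Algorithm 3.1 converge in $L^2(0,1)$. This includes problems whose optimal control is singular or not unique.

## 7 Final Remarks

For integral functionals with filtered coupling, the unmodified Jacobi-type method cannot oscillate persistently. Norm convergence can then fail only through concentration on sets of small measure. Proposition 5.8 shows that this happens, and quadratic growth rules it out.

We prove no rate for the convergence in Theorem 5.7, and no residual rate when $R$ is positive definite but not strongly monotone. The proof of Theorem 5.7 also needs the $\sigma$-algebras to be nested and finite in number. It therefore does not cover general compact couplings or the two marginal constraints of continuous optimal transport.
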